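# Minimax Doubly Robust Off-Policy Learning with Continuous Actions on Low-Dimensional Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing a dose or a price from observational data is a policy learning problem with a continuum of actions. With finitely many actions, the regret of doubly robust learning is at most a sampling term plus the product $\varepsilon_\mu\varepsilon_e$ of the root mean squared errors of the reward and propensity estimates. We determine what replaces this bound for continuous actions. Let the reward be $s$-Hölder in an $m$-dimensional action, and let the reference policies be $\beta$-Hölder on a $d$-dimensional manifold. With $\theta=2s/(2s+m)$, the minimax regret is
$$\min\Big\{\varepsilon_\mu^{\theta},\ \ n^{-\frac{s}{2s+m+d/\beta}}+\varepsilon_\mu^{\frac{2(s-1)}{2s+m}}(n\varepsilon_\mu^2)^{-\beta/d}+(\varepsilon_\mu^{\theta}\varepsilon_e)^{\theta}\Big\}.$$
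This holds up to constants when $d(s-1)<\beta(2s+m)$, and up to logarithmic factors otherwise. In particular, no learner obeys the product rule, and the two errors enter asymmetrically. A multiscale doubly robust learner attains the rate in polynomial time. For a scalar action and a Lipschitz reward, we also find the minimax regret of every policy class that contains the constants, up to a logarithmic factor.

## 1 Introduction

Many decisions learned from logged data are quantities, such as the dose of a drug, a price, or the length of a training program. For each unit, the log records a covariate, the action received, and a reward. Off-policy learning seeks a rule for assigning actions whose expected reward is close to that of the best rule in a reference class.

For finitely many actions, the doubly robust method is well understood. A first stage estimates the reward function and the propensity score, for instance by neural networks, with root mean squared errors $\varepsilon_\mu$ and $\varepsilon_e$. The regret of the second stage is then at most a sampling term plus $\varepsilon_\mu\varepsilon_e$. Chen, Liu, Liao and Zhao (2020) proved such a bound for Hölder policies on a $d$-dimensional manifold. For a scalar continuous action and a Lipschitz reward, they discretized the action and obtained the rate $n^{-2\alpha/(7(2\alpha+d))}$ against the unconstrained optimum. Here $\alpha$ is the smoothness of the two first-stage targets in the covariate.

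Two questions remain for continuous actions: what is the smallest possible regret, and does the product rule survive? Both are complicated by the fact that a deterministic policy visits only a null set of covariate–action pairs. No observation follows the policy, and a mean squared error does not directly control the first stage along it.

This paper answers both questions. Its contributions are the following.

**1)** We find the minimax regret against Hölder policies as a joint function of $n$, $\varepsilon_\mu$ and $\varepsilon_e$. The reward and the propensity may be arbitrarily rough in the covariate, and the lower bounds cover all learners.

**2)** We identify the exact form of double robustness. The product is replaced by $\min\{\varepsilon_\mu^\theta\varepsilon_e,\varepsilon_\mu\}^\theta$. For a scalar action, a Lipschitz reward and a parametric class, the familiar first-stage requirement $n^{-1/4}$ becomes $n^{-3/10}$.

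**3)** We give an optimal learner that is computed by dynamic programming. A version with ReLU network policies is optimal up to logarithms.

**4)** For a scalar action and a Lipschitz reward, we express the minimax regret of a general policy class through its fat-shattering dimension.

**Related work.** Regret bounds for finite action sets are due to Kitagawa and Tetenov (2018), Athey and Wager (2021), and Zhou, Athey and Wager (2023), among others. For continuous actions, Chen, Zeng and Kosorok (2016) and Kallus and Zhou (2018) smooth the objective at one bandwidth. Ai, Fang and Xie (2024) choose the bandwidth from the data and obtain the exponent $s/(2s+1)$ for VC-type classes. Demirer et al. (2019) assume a known functional form in the action, and Wang, Blanchet and Glynn (2026) study minimax policy regret in stochastic control.

For Lipschitz rewards, our sampling exponents have online counterparts (Cesa-Bianchi et al., 2017; Krishnamurthy et al., 2020). Product remainders do appear in dose-response estimation (Kennedy et al., 2017; Bonvini and Kennedy, 2022), but there the errors are controlled uniformly over actions near the target. To our knowledge, the minimax dependence on mean squared errors was not known, nor was the rate for smooth rewards and rich policy classes.

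The formulation with black-box first-stage estimates follows Balakrishnan, Kennedy and Wasserman (2023). In it, Jin and Syrgkanis (2024) showed that the product rule is optimal for the average effect of a binary treatment. Our proofs use correlated random perturbations as in Robins et al. (2009), the nets of Kolmogorov and Tikhomirov (1959), and chaining as an algorithm as in Cesa-Bianchi et al. (2017). Truncating a doubly indexed expansion is an idea also found in Robins et al. (2008).

Section 2 collects preliminaries, and Section 3 describes the model and the learner. Section 4 states the results, Section 5 proves them, and Section 6 discusses their limits. The lemmas are proved in the appendix.

**Notations.** For vectors, $|\cdot|$ is the maximum norm and $B(x,r)$ is its closed ball. The map $\mathrm{clip}_t$ sends each coordinate to the nearest point of $[-t,t]$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the fixed quantities $s,m,\beta,L,\eta,D,\mathcal M$ introduced below.

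## 2 Preliminaries on Manifolds and Policy Classes

### 2.1 Low-Dimensional Manifold

Let $\mathcal M\subset[0,1]^D$ be a compact smooth embedded manifold of dimension $d\ge1$. Let $\mathcal D_k$ be the partition of $[0,1]^D$ into dyadic cubes of side $2^{-k}$. We use two standard facts. First,
$$\text{at most } C2^{kd}\text{ cubes of }\mathcal D_k\text{ meet }\mathcal M. \tag{2.1}$$
Second, the normalized volume measure $P_0$ satisfies
$$c\min\{r,1\}^d\le P_0(B(x,r))\le Cr^d\qquad(x\in\mathcal M,\ r>0). \tag{2.2}$$

### 2.2 Hölder Policies and Neural Networks

For $s>0$ put $\ell=\lceil s\rceil-1$. A function on a cube belongs to $\mathcal H^s(L)$ if its partial derivatives of order at most $\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. We fix $L\ge1$.

The action space is $\mathcal A=[0,1]^m$. For $\beta>0$, let $\Pi_\beta$ be the class of maps $[0,1]^D\to\mathcal A$ with coordinates in $\mathcal H^\beta(L)$. We write $p=d/\beta$.

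The approximation theorem of Chen, Jiang, Liao and Zhao (2019) and the covering bound in Chen et al. (2020, Section 5.1) give the following. For each $k\ge0$ there is a finite set $\mathcal F_k$ of $\mathcal A$-valued ReLU networks with
$$\log|\mathcal F_k|\le C2^{kd}(k+1)^3,\qquad \sup_{\pi\in\Pi_\beta}\min_{f\in\mathcal F_k}\sup_{\mathcal M}|f-\pi|\le2^{-k\beta}. \tag{2.3}$$

### 2.3 Fat-Shattering Dimension

A class $\Pi$ of $[0,1]$-valued functions $\delta$-shatters $z_1,\dots,z_N$ if there are levels $w_i$ such that every $\sigma\in\{\pm1\}^N$ has some $\pi_\sigma\in\Pi$ with $\sigma_i(\pi_\sigma(z_i)-w_i)\ge\delta$ for all $i$. The largest such $N$ is $\mathrm{fat}_\delta(\Pi)$.

By Alon et al. (1997), on any $n$ points the class has an $r$-net in the maximum norm, made of its own members, whose log-cardinality is at most an absolute constant times
$$\big(1+\mathrm{fat}_{r/8}(\Pi)\big)\log^2(2+n/r). \tag{2.4}$$

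## 3 Off-Policy Learning with Continuous Actions

### 3.1 Model and Regret

We observe $n\ge2$ i.i.d. triples $(x_i,a_i,y_i)$ with $a_i\in\mathcal A$ and $|y_i|\le1$. The covariate law $P$ is an arbitrary distribution on $\mathcal M$.

**Assumption 1 (Unconfoundedness and overlap).** Given $x$, the action is independent of the potential rewards and has a Lebesgue density $e(x,\cdot)$ with values in $[\eta,1/\eta]$, where $0<\eta\le1/2$.

**Assumption 2 (Smoothness in the action).** For a fixed $s\ge1$, the reward function $\mu(x,a)=\mathbb E[y\mid x,a]$ is measurable and satisfies $\mu(x,\cdot)\in\mathcal H^s(L)$ for every $x$.

**Assumption 3 (First-stage accuracy).** The learner is given functions $\hat\mu$ and $\hat e$ with
$$\|\hat\mu-\mu\|\le\varepsilon_\mu\in(0,1],\qquad\|\hat e-e\|\le\varepsilon_e\in[0,1],$$
where $\|\cdot\|$ is the norm of $L^2(P\otimes da)$.

We treat $\hat\mu$ and $\hat e$ as fixed, as when they are fitted on a separate sample. By overlap, $\|\cdot\|$ is equivalent to the root mean squared error under the law of the data.

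The value of a policy is $Q(\pi)=\int\mu(x,\pi(x))\,dP(x)$, averaged over the action if $\pi$ is randomized. Its regret against a class $\Pi$ is $R_\Pi(\pi)=\sup_{\pi'\in\Pi}Q(\pi')-Q(\pi)$. The minimax regret is
$$\mathfrak R_n(\Pi)=\inf_{\hat\pi}\ \sup\ \mathbb E\,R_\Pi(\hat\pi).$$
The supremum is over all laws and pairs $(\hat\mu,\hat e)$ that satisfy Assumptions 1–3. The infimum is over all rules that turn the sample and $(\hat\mu,\hat e)$ into a policy. The output may be randomized and need not lie in $\Pi$.

### 3.2 A Multiscale Doubly Robust Learner

**• Stage 1: Regularizing the estimates.** Truncate $\hat e$ to $[\eta,1/\eta]$. For each $x$, replace $\hat\mu(x,\cdot)$ by its $L^2(\mathcal A)$ projection onto the compact convex set $\mathcal H^s(L)$. Neither step increases the error. From now on, $\Delta=\mu-\hat\mu$ satisfies $\Delta(x,\cdot)\in\mathcal H^s(2L)$.

The *greedy policy* maximizes $\hat\mu(x,\cdot)$ over $\mathcal A$. For a radius $\tau\ge0$, let $T_x(a)$ maximize $\hat\mu(x,\cdot)$ over $\mathcal A\cap B(a,\tau)$. Ties are broken lexicographically.

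**• Stage 2: Policy learning.** We represent a policy by a sequence of refinements. Let $\delta_k=\delta_02^{-k\beta}$ for a constant $\delta_0\ge1$.

**Definition 1.** A *hierarchy* of depth $K$ consists of finite partitions $\mathcal P_0,\dots,\mathcal P_K$ of $[0,1]^D$ and a finite set of *chains* $\boldsymbol\pi=(\pi_0,\dots,\pi_K)$. Each $\pi_k$ is a deterministic policy, and $\sup_x|\pi_k-\pi_{k-1}|\le\delta_k$. The hierarchy has *size* $(N_k)$ on a set $\mathcal S$, where $N_k\ge1$, if at most $N_k$ cells of $\mathcal P_k$ meet $\mathcal S$ and $(\pi_0,\dots,\pi_k)$ has at most $\exp(N_k)$ different restrictions to $\mathcal S$.

We also decompose the reward into scales of the action. Let $w(z)=\prod_l z_l(1-z_l)$ on $\mathcal A$ and $w=0$ elsewhere. Let $(\varphi_l)$ be an orthonormal basis, in $L^2(w)$, of the polynomials of degree at most $\ell$. For $0<h\le1$ define
$$\Phi(a,z)=w(z)\sum_l\varphi_l(a)\varphi_l(z),\qquad\Phi_h(a,b)=h^{-m}\,\Phi\Big(a,\frac{b-(1-h)a}{h}\Big).$$
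Put $h_j=2^{-j}$, $W_0=\Phi_1$, and $W_j=\Phi_{h_j}-\Phi_{h_{j-1}}$ for $j\ge1$.

Let $J=\lceil\log_2n\rceil$ and $k(j)=\max\{k\le K:\delta_k\ge h_j\}$. The two decompositions are combined over the index set
$$I=\{(j,k):0\le j\le J,\ k(j)\le k\le K\}.$$
For $(j,k)\in I$ and a chain $\boldsymbol\pi$, set
$$G_{jk}(x,b)=W_j(\pi_k(x),b)-\mathbf 1\{k>k(j)\}\,W_j(\pi_{k-1}(x),b),\qquad t_{jk}=\min\{1,\delta_k/h_j\}.$$
For a cell $E\in\mathcal P_k$ that contains $n_E$ observations, define a score and a clipping level:
$$S_{jkE}(\boldsymbol\pi)=\frac1n\sum_{i:\,x_i\in E}\frac{y_i-\hat\mu(x_i,a_i)}{\hat e(x_i,a_i)}\,G_{jk}(x_i,a_i),\qquad \Gamma_{jkE}=C_1t_{jk}h_j^s\,\frac{n_E}{n}.$$
Here $C_1=C_1(s,m,L)$ is the constant of Lemma 2 below. The learner maximizes
$$\hat Q(\boldsymbol\pi)=\frac1n\sum_{i=1}^n\hat\mu\big(x_i,T_{x_i}(\pi_K(x_i))\big)+\sum_{(j,k)\in I}\ \sum_{E\in\mathcal P_k}\mathrm{clip}_{\Gamma_{jkE}}\big(S_{jkE}(\boldsymbol\pi)\big) \tag{3.1}$$
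over chains. From a maximizer $\hat{\boldsymbol\pi}$ it returns the policy $\hat\pi(x)=T_x(\hat\pi_K(x))$.

Each score estimates a quantity known to lie within its clipping range. Clipping therefore limits the damage from every unreliable score, and no bandwidth has to be chosen.

In running times, one operation is an arithmetic step, an evaluation of $\hat e$ or of the projected $\hat\mu$, or a maximization of $\hat\mu(x,\cdot)$ over a box of actions.

**Lemma 1.** For a suitable $\delta_0$ and every $K$, there is a hierarchy, defined without reference to $\mathcal M$, with the following properties.

1. It has size $N_k=C2^{kd}$ on $\mathcal M$.
2. Every $\pi\in\Pi_\beta$ is uniformly within $\delta_K$ of the last element of some chain.
3. If $K\le\log_2n$, then (3.1) can be maximized exactly in $n^{O(1)}$ operations.

We call the learner with this hierarchy and $\tau=\delta_K$ the *dyadic learner of depth $K$*.

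## 4 Main Results

The following quantities appear throughout:
$$\theta=\frac{2s}{2s+m},\qquad H=\varepsilon_\mu^{\frac{2}{2s+m}},\qquad h_*=n^{-\frac1{2s+m+p}},\qquad\nu=\min\{\varepsilon_\mu^\theta\varepsilon_e,\ \varepsilon_\mu\}.$$
Note that $H^s=\varepsilon_\mu^\theta$ and $H^{s+m/2}=\varepsilon_\mu$.

### 4.1 Minimax Regret versus Hölder Policies

**Theorem 1.** Let
$$\rho=\min\Big\{\varepsilon_\mu^{\theta},\ \ n^{-\frac{s}{2s+m+p}}+\varepsilon_\mu^{\frac{2(s-1)}{2s+m}}(n\varepsilon_\mu^2)^{-1/p}+(\varepsilon_\mu^{\theta}\varepsilon_e)^{\theta}\Big\}.$$

1. If $p(s-1)<2s+m$, then $c\rho\le\mathfrak R_n(\Pi_\beta)\le C\rho$.
2. If $p(s-1)>2s+m$, then $c\rho/\log n\le\mathfrak R_n(\Pi_\beta)\le C\rho$.
3. If $p(s-1)=2s+m$, then $c\rho/\log n\le\mathfrak R_n(\Pi_\beta)\le C\rho\log n$.

When $H\le h_*$, the greedy policy attains the upper bound. When $H>h_*$, the dyadic learner of depth $\lfloor d^{-1}\log_2(n\varepsilon_\mu^2)\rfloor$ attains it. The lower bounds hold even if $P=P_0$ is known.

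The four terms have different origins.

- The term $\varepsilon_\mu^\theta$ is the regret of trusting the reward estimate.
- The term $n^{-s/(2s+m+p)}$ is the cost of locating narrow peaks of the reward.
- The middle term of the sum is the cost of learning the slope of the reward on very small regions of $\mathcal M$. It matters only when $p(s-1)>2s+m$.
- The last term is the cost of confounding. It does not decrease with $n$, and its exponent on $\varepsilon_e$ is larger than its exponent on $\varepsilon_\mu$.

The usual approach maximizes an estimated value over the reference class. For rich classes this cannot be optimal, whatever the estimate.

**Proposition 1.** Let $p>2$. Every learner whose output lies in $\Pi_\beta$ has worst-case expected regret at least $cn^{-1/p}$, even when $\hat\mu=\mu$ and $\hat e=e$.

For comparison, suppose that $p(s-1)>2s+m$, that $\varepsilon_e=0$, and that $\varepsilon_\mu$ decays polynomially in $n$. Then $\rho$ is smaller than $n^{-1/p}$ by a power of $n$.

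### 4.2 Regret Bound for a General Hierarchy

The upper bound in Theorem 1 comes from the next inequality. Write
$$\Sigma=\sum_{(j,k)\in I}t_{jk}\min\Big\{h_j^s,\ \sqrt{N_k/(nh_j^m)}\Big\}.$$

**Theorem 2.** Fix a hierarchy of size $(N_k)$ on $\mathcal M$. Suppose that every $\pi\in\Pi$ is within $\tau$ of the last element of some chain, uniformly on $\mathcal M$. Under Assumptions 1–3, the learner (3.1) satisfies
$$\mathbb E\,R_\Pi(\hat\pi)\le C\big(\Sigma+\tau H^{s-1}+\nu^\theta\big).$$

**Corollary 1.** Under Assumptions 1–3, the following hold.

1. *Finite classes.* Against a finite class $\Pi$, expected regret $C\{((1+\log|\Pi|)/n)^{\theta/2}+\nu^\theta\}$ is attainable without knowing $\varepsilon_\mu$ or $\varepsilon_e$.
2. *Adaptation.* For $n\ge4$, a polynomial-time learner that uses none of $\mathcal M,d,\varepsilon_\mu,\varepsilon_e$ attains the upper bound of Theorem 1 plus $C(\log n/n)^{\theta/2}$. The added term is $O(\rho)$ whenever $H\ge h_*$.
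3. *Neural networks.* A hierarchy of ReLU networks attains the upper bound for $H>h_*$ within a factor $C\log^{3/2}n$.

### 4.3 Minimax Regret versus an Arbitrary Policy Class

We now take $s=m=1$, which is the action model of Chen et al. (2020). In this subsection $P$ ranges over all distributions on $[0,1]^D$. For measurability, classes are assumed pointwise separable.

**Theorem 3.** Let $s=m=1$, and let $\Pi$ be any class that contains the constant policies. Define
$$\delta_*=\sup\{\delta>0:\mathrm{fat}_\delta(\Pi)\ge n\delta^3\}.$$
With constants that depend only on $L$ and $\eta$,
$$c\min\big\{\varepsilon_\mu^{2/3},\ \delta_*+\varepsilon_\mu^{4/9}\varepsilon_e^{2/3}\big\}\le\mathfrak R_n(\Pi)\le C\min\big\{\varepsilon_\mu^{2/3},\ \delta_*\log^{2/3}n+\varepsilon_\mu^{4/9}\varepsilon_e^{2/3}\big\}.$$

A fixed class of finite pseudo-dimension has $\delta_*$ of order $n^{-1/3}$. If both first-stage errors equal $\varepsilon$, the confounding term is $\varepsilon^{10/9}$. Up to logarithms, regret $n^{-1/3}$ is therefore attainable exactly when $\varepsilon\lesssim n^{-3/10}$. At $\varepsilon=n^{-1/4}$ the minimax regret has order $n^{-5/18}$.

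## 5 Proof of Main Results

### 5.1 Proof of Theorem 2

We use three lemmas. None of them involves the manifold.

**Lemma 2.** For every chain, every $x$, every $(j,k)\in I$ and every $f\in\mathcal H^s(2L)$:

1. $G_{jk}(x,\cdot)$ vanishes outside $B(\pi_k(x),3h_j)$, and $|G_{jk}|\le Ct_{jk}h_j^{-m}$.
2. $\big|\int G_{jk}(x,b)f(b)\,db\big|\le C_1t_{jk}h_j^s$.
3. $\big|\sum_{(j,k)\in I}\int G_{jk}(x,b)f(b)\,db-f(\pi_K(x))\big|\le C/n$.

**Lemma 3.** Let $u(x)$ be the supremum norm of $\Delta(x,\cdot)$, and let $\lambda(x)$ be its Lipschitz constant. Then $\|u\|_{L^2(P)}\le CH^s$ and $\|\lambda\|_{L^2(P)}\le CH^{s-1}$.

Define a surrogate reward and its population and sample values:
$$g(x,a)=\hat\mu(x,T_x(a))+\Delta(x,a),$$
$$\bar Q(\boldsymbol\pi)=\int g(x,\pi_K(x))\,dP(x),\qquad\bar Q_n(\boldsymbol\pi)=\frac1n\sum_ig(x_i,\pi_K(x_i)).$$

**Lemma 4.** Suppose that the hierarchy has size $(N_k)$ on $\{x_1,\dots,x_n\}$, with deterministic $N_k$. The hierarchy itself may depend on $x_1,\dots,x_n$. Then
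$$\mathbb E\max_{\boldsymbol\pi}|\hat Q-\bar Q_n|\le C(\Sigma+\nu^\theta).$$

Take $\pi\in\Pi$ and a chain $\boldsymbol\pi$ with $|\pi-\pi_K|\le\tau$ on $\mathcal M$. Split the loss in value as
$$Q(\pi)-Q(\hat\pi)=\underbrace{Q(\pi)-\bar Q(\boldsymbol\pi)}_{\rm(I)}+\underbrace{\bar Q(\boldsymbol\pi)-\bar Q(\hat{\boldsymbol\pi})}_{\rm(II)}+\underbrace{\bar Q(\hat{\boldsymbol\pi})-Q(\hat\pi)}_{\rm(III)}.$$

**• Bounding (I) and (III).** The definition of $T_x$ gives $\hat\mu(x,\pi(x))\le\hat\mu(x,T_x(\pi_K(x)))$ on $\mathcal M$. Hence
$$\mu(x,\pi(x))\le g(x,\pi_K(x))+\tau\lambda(x).$$
Also, $g(x,a)-\mu(x,T_x(a))=\Delta(x,a)-\Delta(x,T_x(a))\le\tau\lambda(x)$. By Lemma 3, both (I) and (III) are at most $C\tau H^{s-1}$.

**• Bounding (II).** Since $\hat{\boldsymbol\pi}$ maximizes $\hat Q$,
$${\rm(II)}\le2\max|\hat Q-\bar Q_n|+2\max|\bar Q_n-\bar Q|.$$
Lemma 4 controls the first maximum. For the second, note that
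$$\hat\mu(x,T_x(a))=\max_{|v|\le\tau}\hat\mu\big(x,\mathrm{proj}_{\mathcal A}(a+v)\big).$$
So $g(x,\cdot)$ is bounded by $C$ and is $C$-Lipschitz. Expand
$$g(x,\pi_K)=g(x,\pi_{k(0)})+\sum_{k>k(0)}\{g(x,\pi_k)-g(x,\pi_{k-1})\}.$$
The term with index $k$ is bounded by $Ct_{0k}$ and ranges over at most $\exp(N_k)$ functions on $\mathcal M$. Hoeffding's maximal inequality gives
$$\mathbb E\max|\bar Q_n-\bar Q|\le C\sum_{k\ge k(0)}t_{0k}\min\{1,\sqrt{N_k/n}\}\le C\Sigma,$$
because this sum is the part of $\Sigma$ with $j=0$.

**• Putting the terms together.** The three bounds do not depend on $\pi$. Taking the supremum over $\Pi$ and then expectations proves the theorem. ∎

### 5.2 Proof of the Upper Bound in Theorem 1

Against any class, the greedy policy has regret at most
$$2\int u\,dP\le CH^s. \tag{5.1}$$
If $H\le h_*$, then $\rho=H^s$, and (5.1) suffices.

Now let $H>h_*$. Since $nh_*^{2s+m}=h_*^{-p}$,
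$$(n\varepsilon_\mu^2)^{-1/p}=h_*(H/h_*)^{-(2s+m)/p}\le h_*. \tag{5.2}$$
In particular $n\varepsilon_\mu^2\ge1$. Put
$$\rho_2=H^{s-1}(n\varepsilon_\mu^2)^{-1/p}=h_*^s(H/h_*)^{s-1-(2s+m)/p}. \tag{5.3}$$
Each of $h_*^s$, $\rho_2$ and $\nu^\theta$ is at most $H^s$. It follows that
$$\rho\le h_*^s+\rho_2+\nu^\theta\le3\rho. \tag{5.4}$$
The stated depth gives $\tau=\delta_K\asymp(n\varepsilon_\mu^2)^{-1/p}$, so $\tau H^{s-1}\le C\rho_2$. By Theorem 2 and Lemma 1, it remains to bound $\Sigma$ when $N_k\le C\delta_k^{-p}$.

**• Pairs with $h_j\le2^{-\beta}\delta_k$.** Such a pair in $I$ has $k=K$, since otherwise $k(j)\ge k+1$. These pairs contribute at most $\sum_{h_j\le\delta_K}h_j^s\le Ch_*^s$.

**• The other pairs.** Write $v_j=h_j/h_*$ and $z_k=\delta_k/h_*$, so that $v_j>2^{-\beta}z_k$. The pair $(j,k)$ contributes at most
$$Ch_*^s\,z_k\min\big\{v_j^{s-1},\ z_k^{-p/2}v_j^{-1-m/2}\big\}. \tag{5.5}$$
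If $z_k\ge1$, sum the second entry over $j$. The result is at most $Ch_*^sz_k^{-(p+m)/2}$, and the sum over such $k$ is at most $Ch_*^s$.

If $z_k<1$, the two entries cross at $v=z_k^{-p/(2s+m)}$. For $s=1$, the sum over $j$ is at most $Ch_*^sz_k(1+\log(1/z_k))$. The sum over $k$ is then at most $Ch_*^s$.

For $s>1$, the terms decay geometrically on both sides of the crossing. The sum over $j$ is at most $Ch_*^sz_k^\gamma$, where
$$\gamma=1-\frac{p(s-1)}{2s+m}.$$
The sum over $k$ is at most $Ch_*^s$ if $\gamma>0$, and at most $Ch_*^s\log n$ if $\gamma=0$. If $\gamma<0$ it is at most $Ch_*^sz_K^\gamma$, which is at most $C\rho_2$ by (5.2) and (5.3). With (5.4), this proves all three upper bounds. ∎

### 5.3 Proof of the Lower Bound in Theorem 1

Take $P=P_0$, $\hat\mu=0$ and $\hat e=1$. Let $y\in\{\pm1\}$ have conditional mean $\mu$. We bound the minimax regret from below by the Bayes regret under two priors.

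Fix a smooth $\chi:\mathbb R^m\to[0,1]$ that equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$. We use the following scaling fact. If $\psi$ is a fixed smooth function with compact support, then $h^s\psi(\cdot/h)$ has bounded $s$-Hölder norm, uniformly in $h\in(0,1]$. The same is true of a sum of its translates with disjoint supports.

**• The sampling terms.** We claim that if $0<h\le H$, $0<r^\beta\le h$ and $nh^{2s+m}r^d\le1$, then
$$\mathfrak R_n(\Pi_\beta)\ge\frac{c\,h^{s-1}r^\beta}{1+\log(h/r^\beta)}. \tag{5.6}$$

Let $z_1,\dots,z_N$ be a maximal $4r$-separated subset of $\mathcal M$, and let $B_i=B(z_i,r)$. The balls $B(z_i,4r)$ cover $\mathcal M$. By (2.2), therefore,
$$N\ge cr^{-d},\qquad\sum_iP_0(B_i)\ge c,\qquad P_0(B_i)\le Cr^d.$$
Put $\delta=c_1r^\beta$ for a small $c_1\le1/2$. Consider smooth bumps that equal $1$ on $B_i$ and vanish outside $B(z_i,3r/2)$. By the scaling fact, for each $\sigma\in\{\pm1\}^N$ there is $\pi_\sigma\in\Pi_\beta$ that equals $(\delta,0,\dots,0)$ on $B_i$ if $\sigma_i=1$, and equals $0$ on $B_i$ if $\sigma_i=-1$.

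Let $\kappa=\log_3(12h/\delta)\ge1$ and $A=c_2h^s/\kappa$, for a small $c_2\le1/4$. Writing $a^{(1)}$ for the first coordinate of $a$, define
$$f(a)=A\,\frac{a^{(1)}}{h}\,\chi(a/h)\in[0,A],\qquad\mu(x,a)=\sum_i\sigma_i\mathbf 1_{B_i}(x)f(a),\qquad e=1.$$
Assumptions 1–3 hold, since $\|\mu\|\le h^{s+m/2}\le\varepsilon_\mu$. Let the $\sigma_i$ be independent with $\mathbb P(\sigma_i=1)=1/4$. Then
$$\mathbb E\,Q(\pi_\sigma)=\frac{A\delta}{4h}\sum_iP_0(B_i). \tag{5.7}$$

The value of any learner is $\sum_i\sigma_iV_i$, where $V_i\in[0,AP_0(B_i)]$ depends only on the data and the learner's randomization. Let $\mathbb E_-$ denote expectation given $\sigma_i=-1$. The likelihood ratio of $\sigma_i=1$ to $\sigma_i=-1$ is
$$\Lambda_i=\prod_{l:\,x_l\in B_i}\frac{1+y_lf(a_l)}{1-y_lf(a_l)},$$
whatever the other signs are. Since $(\Lambda-3)_+\le3(\Lambda/3)^\kappa$,
$$\mathbb E[\sigma_iV_i]=\tfrac14\,\mathbb E_-[(\Lambda_i-3)V_i]\le\tfrac34\,AP_0(B_i)\,3^{-\kappa}\,\mathbb E_-\Lambda_i^\kappa.$$

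Consider one observation in $B_i$. Write $f=f(a_l)$ and $\xi=\log\frac{1+f}{1-f}\in[0,3f]$, so that $\kappa\xi\le1$. Given $(x_l,a_l)$, its factor in $\Lambda_i^\kappa$ has mean
$$\tfrac{1-f}2\exp(\kappa\xi)+\tfrac{1+f}2\exp(-\kappa\xi)\le\cosh(\kappa\xi)\le1+9\kappa^2f^2.$$
The function $f$ is supported on a set of volume at most $h^m$. Thus, for small $c_2$,
$$\mathbb E_-\Lambda_i^\kappa\le\big(1+9c_2^2h^{2s+m}P_0(B_i)\big)^n\le2.$$
By the choice of $\kappa$, we get $\mathbb E[\sigma_iV_i]\le A\delta P_0(B_i)/(8h)$. The learner therefore earns at most half of (5.7), which proves (5.6).

**• The confounding term.** We claim that every class $\Pi$ that contains the constants satisfies
$$\mathfrak R_n(\Pi)\ge c\nu^\theta. \tag{5.8}$$

Assume $\nu>0$ and set $h=\nu^{2/(2s+m)}\le H$, so that $h^s=\nu^\theta$. Fix a smooth $\zeta$ supported in $[0,1/2]^m$ with $\int\zeta=0$, maximum $1$ and minimum $-1$.

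Partition $\mathcal M$ into $N$ sets of equal mass, which is possible because $P_0$ has no atoms. Let $U(x)$ take an independent uniform sign on each set, and let $\omega$ be one more independent uniform sign. For a small $c_3\le1/2$, define
$$e(x,a)=1+\tfrac12U(x)(h/H)^s\zeta(a/h),$$
$$\mu(x,a)=c_3\,\omega\big\{U(x)H^s\chi(a/H)-\tfrac12h^s\zeta(a/h)\big\}.$$
The reward error has width $H$, while the propensity error has the smaller width $h$. This is the source of the asymmetry in the rate.

The function $e(x,\cdot)$ is a density with values in $[1/2,3/2]$, and $\mu(x,\cdot)\in\mathcal H^s(L)$. Moreover,
$$\|\mu\|\le H^{s+m/2}=\varepsilon_\mu,\qquad\|e-1\|\le h^{s+m/2}/H^s=\nu/\varepsilon_\mu^\theta\le\varepsilon_e.$$
So Assumptions 1–3 hold for every realization.

On the support of $\zeta(a/h)$ we have $\chi(a/H)=1$. Averaging over $U(x)$ therefore gives $\mathbb E_U[e]=1$ and $\mathbb E_U[e\mu]=0$. The conditional density $e(1+y\mu)/2$ of $(a,y)$ thus averages to $1/2$, for either value of $\omega$.

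Draw a fresh covariate $x_0$. With probability at least $1-(n+1)^2/N$, the points $x_0,\dots,x_n$ lie in distinct sets. Given such covariates, the observed actions and rewards are independent of $(\omega,U(x_0))$, so the learner's reward at $x_0$ has mean zero. Its expected value is thus at most $(n+1)^2/N$.

In contrast, the constant policy $a_\omega$ with $\zeta(a_\omega/h)=-\omega$ has expected value $c_3h^s/2$. Letting $N\to\infty$ proves (5.8).

**• Putting the bounds together.** Apply (5.6) with $h=r^\beta=\min\{H,h_*\}$. This gives $c\min\{H,h_*\}^s$, which settles the case $H\le h_*$.

If $H>h_*$, also apply (5.6) with $h=H$ and $r=(n\varepsilon_\mu^2)^{-1/d}$, as (5.2) permits. This gives $c\rho_2/\log n$. Together with (5.8),
$$\mathfrak R_n(\Pi_\beta)\ge c\,(h_*^s+\rho_2/\log n+\nu^\theta).$$
When $p(s-1)<2s+m$, (5.3) shows that $\rho_2\le h_*^s$. All three lower bounds now follow from (5.4). ∎

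### 5.4 Proof of Proposition 1

Use $z_i$, $B_i$, $\delta$ and $\pi_\sigma$ from the proof of (5.6), with $r=(Mn)^{-1/d}$ for a large constant $M$. Choose distinct points $z_i^+,z_i^-\in\mathcal M\cap B_i$ arbitrarily close to $z_i$. Set $\mu(z_i^\pm,a)=\pm a^{(1)}$, with $\mu=0$ elsewhere, and take $e=1$. Both functions are revealed to the learner.

Let $P$ be uniform on $\{z_i^{\sigma_i}\}$, where $\sigma$ is uniform on $\{\pm1\}^N$. Then $\mathbb EQ(\pi_\sigma)=\delta/2\ge c(Mn)^{-1/p}$.

By equicontinuity, every $\pi\in\Pi_\beta$ has value $N^{-1}\sum_i\sigma_i\pi^{(1)}(z_i)$, up to a uniform error that can be made arbitrarily small. The sampled indices are independent of $\sigma$. Unsampled indices contribute zero to the learner's expected value.

The sampled indices contribute at most $N^{-1}$ times the expected supremum over $\Pi_\beta$ of a Rademacher sum with at most $n$ terms. Telescope along the chains of Lemma 1 with $2^{Kd}\asymp n$. Since $p>2$, Hoeffding's maximal inequality bounds this supremum by
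$$C\sum_{k\le K}\delta_k\sqrt{nN_k}+n\delta_K\le Cn^{1-1/p}.$$
As $N\ge cMn$, the Bayes regret is at least $(cM^{-1/p}-CM^{-1})n^{-1/p}$. A large enough $M$ completes the proof. ∎

### 5.5 Proof of Corollary 1

For $z\ge0$, splitting the sum at $h_j=z^{2/(2s+m)}$ gives
$$\sum_{j\ge0}\min\{h_j^s,\ zh_j^{-m/2}\}\le Cz^\theta. \tag{5.9}$$

For part 1, use Theorem 2 with $K=0$, $\tau=0$, the trivial partition, and $N_0=1+\log|\Pi|$. By (5.9), $\Sigma\le C(N_0/n)^{\theta/2}$.

For part 2, run the dyadic learners of all depths $K\le\log_2\lceil n/2\rceil$ on $\lceil n/2\rceil$ of the observations, and add the greedy policy to the list. One of these candidates, with a nonrandom index, satisfies the upper bound of Theorem 1. Select among the candidates by applying part 1 to the remaining observations. Finally, $(\log n/n)^{\theta/2}\le Ch_*^s$.

For part 3, take $\delta_0=1+2^\beta$, trivial partitions, and the values of $K$ and $\tau$ used in Section 5.2. From networks $f_k\in\mathcal F_k$ as in (2.3), form
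$$\pi_0=f_0,\qquad\pi_k=\pi_{k-1}+\mathrm{clip}_{\delta_k}(f_k-\pi_{k-1}).$$
These are $\mathcal A$-valued ReLU networks, and they form a hierarchy of size $N_k=C2^{kd}\log^3n$. When the $f_k$ approximate one $\pi\in\Pi_\beta$ as in (2.3), the clipping is inactive on $\mathcal M$. So Theorem 2 applies, and the bound on $\Sigma$ grows by a factor of at most $C\log^{3/2}n$. ∎

### 5.6 Proof of Theorem 3

Here $\theta=2/3$ and $H=\varepsilon_\mu^{2/3}$. Since $\Pi$ contains the constants, $n^{-1/3}/2\le\delta_*\le1/2$.

**• Upper bound.** The bound $CH$ is (5.1). For the other bound, set $r=16\delta_*$. Then $\mathrm{fat}_{r/8}(\Pi)<8n\delta_*^3$. By (2.4), $\Pi$ has an $r$-net on $x_1,\dots,x_n$ of log-cardinality at most $N_0=Cn\delta_*^3\log^2n$.

Run (3.1) on this net with $K=0$, $\tau=0$ and the trivial partition. Then $\bar Q_n$ equals $Q_n(\pi)=n^{-1}\sum_i\mu(x_i,\pi(x_i))$, and
$$R_\Pi(\hat\pi)\le Lr+2\max_{\rm net}|\hat Q-Q_n|+2\sup_\Pi|Q_n-Q|.$$
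By Lemma 4 and (5.9), the second term has mean at most $C\{(N_0/n)^{1/3}+\nu^{2/3}\}$. By symmetrization and Hoeffding's maximal inequality on the net, the third has mean at most $C(r+\min\{1,\sqrt{N_0/n}\})$. The total is at most $C(\delta_*\log^{2/3}n+\nu^{2/3})$.

**• Lower bound.** The proof of (5.8) works for any covariate law without atoms, and gives $c\nu^{2/3}$.

Next, suppose that $\Pi$ $\delta$-shatters $z_1,\dots,z_N$ with $N\ge n\delta^3$. Put $h=\min\{\delta,H\}$. Let $P$ be uniform on these points, let $e=\hat e=1$ and $\hat\mu=0$, and let $y\in\{\pm1\}$. For a uniform $\sigma\in\{\pm1\}^N$, set
$$\mu(z_i,a)=\tfrac14\big(h-|a-\pi_\sigma(z_i)|\big)_+,$$
with $\mu=0$ elsewhere. Then $\|\mu\|^2\le h^3/16\le\varepsilon_\mu^2$ and $Q(\pi_\sigma)=h/4$.

The Kullback–Leibler divergence of the sample from its law under $\mu=0$ is at most $n\|\mu\|^2\le N/16$. This also bounds the mutual information between $\sigma$ and the sample. Since the signs are independent, the information about a single sign is at most $1/16$ on average. By Pinsker's and Jensen's inequalities, any guesses of the signs have average success probability at most $1/2+1/\sqrt{32}<3/4$.

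An action has positive mean reward at $z_i$ only if it lies on side $\sigma_i$ of the level $w_i$. So the learner's expected value is at most $3h/16$, and its Bayes regret is at least $h/16$. Taking the supremum over $\delta$ gives $\min\{\delta_*,H\}/16$. Combining this with $c\nu^{2/3}$ proves the lower bound. ∎

## 6 Conclusion and Discussion

We have determined how the optimal regret with continuous actions depends on the sample size, the intrinsic dimension, and the two first-stage errors. Double robustness persists, in that the confounding term vanishes when either error does, but it is weaker than the product rule. As $s\to\infty$, the exponent $\theta$ tends to one and the product reappears. The results have the following limits.

**• Logarithms and constants.** A logarithmic gap remains in Theorem 1 when $p(s-1)\ge2s+m$, and also in Theorem 3. The constants in Theorem 1 may depend on $D$, although the exponents do not.

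**• Additional structure.** The lower bounds concern a first stage known only through its mean squared errors. Smoothness in the covariate, errors that are uniform over actions, or curvature at the best action may permit faster rates. We do not treat those models.

**• Optimization.** The dyadic learner is solved exactly, but the degree of its polynomial running time can depend on $D$ when $\beta>1$. The network version still requires a global maximizer, and we make no claim about gradient descent.

## Appendix

### A Proof of Lemma 1

For a cube $E\in\mathcal D_k$ with lower corner $x_E$, write $\mathbb R^m$-valued polynomials of degree less than $\beta$ in the variable $2^k(x-x_E)$. Let $\|q\|_E$ be the sum of the absolute values of all coefficients. Equivalence of norms gives
$$\sup_E|q|\le\|q\|_E\le C\sup_E|q|.$$

A *labeling* assigns to each cube $E$ of level $k\le K$ such a polynomial $q_E$, with coefficients in $2^{-k\beta}\mathbb Z$. We require $\|q_E-q_{E'}\|_E\le\delta_k$, where $E'$ is the parent of $E$. For the root we take $q_{E'}=0$. Each labeling defines a chain by $\pi_k=\mathrm{proj}_{\mathcal A}\circ q_E$ on $E\in\mathcal D_k$. We take $\mathcal P_k=\mathcal D_k$.

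Given its parent's label, a cube has at most $C$ admissible labels, because $\delta_k$ is a fixed multiple of the lattice spacing. For large $\delta_0$ it has at least one, obtained by rounding. By (2.1), at most $C2^{kd}$ cubes of level at most $k$ meet $\mathcal M$, and this family is closed under taking parents. This proves property 1.

For $\pi\in\Pi_\beta$, let $q_E$ be the Taylor polynomial of $\pi$ at $x_E$ with its coefficients rounded to the lattice. Then $\sup_E|q_E-\pi|\le C2^{-k\beta}$, and hence $\|q_E-q_{E'}\|_E\le C2^{-k\beta}$. These constants do not depend on $\delta_0$. A large $\delta_0$ therefore gives property 2.

The objective (3.1) is a sum over cubes of terms $F_E(q_E,q_{E'})$, and $F_E=0$ if $E$ contains no observation. It is maximized by the recursion
$$V_E(q')=\max_{q\text{ admissible given }q'}\Big\{F_E(q,q')+\sum_{E''\text{ an occupied child of }E}V_{E''}(q)\Big\}.$$
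There are at most $n(K+1)$ occupied cubes, and each has at most $C^{K+1}=n^{O(1)}$ reachable labels. An unoccupied cube receives its parent's rounded label when the policy is evaluated. This proves property 3. ∎

### B Proof of Lemma 2

Since $w$ vanishes on the boundary of $\mathcal A$, the function $\Phi$ is bounded and Lipschitz on $\mathcal A\times\mathbb R^m$. Hence $|\Phi_h|\le Ch^{-m}$, and $\Phi_h(\cdot,b)$ is $Ch^{-m-1}$-Lipschitz. The support of $\Phi_h(a,\cdot)$ lies in
$$(1-h)a+h\mathcal A\subset\mathcal A\cap B(a,h).$$
If $k=k(j)$, then $t_{jk}=1$. If $k>k(j)$, then $|\pi_k-\pi_{k-1}|\le\delta_k<h_j$. Part 1 follows in both cases.

For a polynomial $q$ of degree at most $\ell$, the reproducing property of $\Phi$ gives
$$\int\Phi_h(a,b)q(b)\,db=\int\Phi(a,z)\,q((1-h)a+hz)\,dz=q(a).$$
So for $j\ge1$, the kernel $G_{jk}(x,\cdot)$ annihilates such polynomials. Subtract from $f$ its Taylor polynomial at $\pi_k(x)$. The remainder is at most $Ch_j^s$ on the support of the kernel, so part 1 yields part 2. For $j=0$, part 2 follows from $|f|\le2L$.

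Finally, the sums telescope to $\sum_{(j,k)\in I}G_{jk}(x,b)=\Phi_{h_J}(\pi_K(x),b)$. The same Taylor argument bounds the error in part 3 by $Ch_J^s\le C/n$. ∎

### C Proof of Lemma 3

This is a standard interpolation inequality. Let $f=\Delta(x,\cdot)$ and $a\in\mathcal A$. Take a cube $E\subset\mathcal A$ of side $H$ that contains $a$, and let $q$ be the Taylor polynomial of $f$ at $a$ of degree $\ell$. Then $|f-q|\le CH^s$ on $E$. Equivalence of norms on polynomials, after rescaling, gives
$$|q(a)|+H|\nabla q(a)|\le CH^{-m/2}\|q\|_{L^2(E)}\le C\big(H^s+H^{-m/2}\|f\|_{L^2(\mathcal A)}\big).$$
The right side bounds $u(x)$. When $s>1$, it also bounds $H\lambda(x)$ up to a constant. Its $L^2(P)$ norm is at most $CH^s$, because $H^{-m/2}\varepsilon_\mu=H^s$. When $s=1$, we have $\lambda\le2L$ directly. ∎

### D Proof of Lemma 4

Define the target of each score, and the total error at one pair of scales:
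$$S^0_{jkE}=\frac1n\sum_{i:\,x_i\in E}\int G_{jk}(x_i,b)\Delta(x_i,b)\,db,$$
$$\mathcal E_{jk}=\max_{\boldsymbol\pi}\sum_{E\in\mathcal P_k}\big|\mathrm{clip}_{\Gamma_{jkE}}(S_{jkE})-S^0_{jkE}\big|.$$
By part 3 of Lemma 2, $\max|\hat Q-\bar Q_n|\le\sum_I\mathcal E_{jk}+C/n$. By part 2, $|S^0_{jkE}|\le\Gamma_{jkE}$, so clipping cannot move a score away from its target. Therefore
$$\mathcal E_{jk}\le\min\Big\{2C_1t_{jk}h_j^s,\ \ \max_{\boldsymbol\pi}\sum_E|S_{jkE}-S^0_{jkE}|\Big\}. \tag{D.1}$$
We condition on $x_1,\dots,x_n$ and split $S_{jkE}-S^0_{jkE}$ into bias and noise.

**• Bounding the bias.** The $i$-th summand of the score has conditional mean $\int G_{jk}\,\Delta\,e/\hat e\,db$, evaluated at $x_i$. By Cauchy–Schwarz and part 1 of Lemma 2, its bias is at most
$$Ct_{jk}h_j^{-m/2}\,\big\|\Delta(x_i,\cdot)\,(e-\hat e)(x_i,\cdot)\big\|_{L^2(\mathcal A)},$$
uniformly over chains. The last norm is at most $u(x_i)\|(e-\hat e)(x_i,\cdot)\|_{L^2(\mathcal A)}$, which has mean at most $CH^s\varepsilon_e$ by Lemma 3. It is also at most $\eta^{-1}\|\Delta(x_i,\cdot)\|_{L^2(\mathcal A)}$, which has mean at most $\varepsilon_\mu/\eta$. So the bias contributes at most $Ct_{jk}h_j^{-m/2}\nu$ in expectation.

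**• Bounding the noise.** The centered summands are conditionally independent. They are bounded by $Ct_{jk}h_j^{-m}$ and have variance at most $Ct_{jk}^2h_j^{-m}$.

A sum of absolute values over cells equals a maximum over one sign for each occupied cell. The noise is therefore a maximum of at most $2^{N_k}\exp(N_k)$ averages of such summands. With $z=N_k/(nh_j^m)$, Bernstein's maximal inequality bounds its mean by $Ct_{jk}(\sqrt z+z)$.

**• Putting the terms together.** If $z\le1$, then $z\le\sqrt z$. If $z>1$, then $\min\{h_j^s,\sqrt z\}=h_j^s$. In both cases (D.1) gives
$$\mathbb E\,\mathcal E_{jk}\le Ct_{jk}\min\{h_j^s,\sqrt z\}+Ct_{jk}\min\{h_j^s,\ \nu h_j^{-m/2}\}.$$
The first terms sum to $C\Sigma$. For each $j$ we have $\sum_{k\ge k(j)}t_{jk}\le1+(1-2^{-\beta})^{-1}$, so by (5.9) the second terms sum to at most $C\nu^\theta$. The pair $(0,k(0))$ shows that $\Sigma\ge n^{-1/2}$, which absorbs the remainder $C/n$. ∎
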